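\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Finite-Time Optimal Stabilization with\\ Nonconvex Homogeneous Costs of Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weng, Chitour and Mason proved that minimizing $\int_0^\infty(|u|^q/q+F(x))\,dt$, $1<q<\infty$, drives the integrator chain to the origin in finite time when $F$ is convex, $C^1$, positive definite and homogeneous with weights matched to the dynamics. We treat every continuous, positive definite, weighted homogeneous $F$. An explicit linear program attaches a number $\sigma$ to the exponents of the cost. The settling time tends to zero with the initial state, for all $F$ with these exponents, if and only if $\sigma>0$. In that case $\sigma$ is the best H\"older exponent at the origin valid for all such $F$, and we determine exactly when convergence holds in fixed time. Without convexity, the cost need not be adapted to the system: $F(x)=\|x\|^p$ with $0<p<1$ gives finite-time convergence for every controllable linear system, with a sharp exponent in closed form. Finite-time convergence also holds for the finite-cost optimal trajectories of $C^2$ nonlinear systems with controllable linearization. The results concern optimal trajectories; no continuous optimal feedback is claimed.
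\end{abstract}

\noindent\textbf{Keywords:} finite-time stabilization, fixed-time stabilization, optimal control, nonconvex cost, settling time.

\section{Introduction}

Finite-time stabilization asks that the state reach the equilibrium exactly. Fixed-time stabilization asks moreover that the time needed be bounded independently of the initial state~\cite{Pol}. For the integrator chain, standard designs rest on weighted homogeneity~\cite{BB,Hong} or on implicit Lyapunov functions~\cite{PEP}, and optimality properties of finite-time controllers were studied in~\cite{HL,Nak}.

Weng, Chitour and Mason~\cite{WCM} start from the cost. They minimize $\int_0^\infty(|u|^q/q+F(x))\,dt$ along the chain of length $n$. Their main theorem~\cite[Theorem 14]{WCM} states that the optimal trajectory from $x_0$ reaches the origin in time at most $C\sum_i|(x_0)_i|^{\mu/r_i}$, provided that $F$ is $C^1$, convex, positive definite, and homogeneous of degree $d$ for the weights
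\begin{equation}\label{eq:matched}
r_i=\frac dq+(n-i+1)\mu,\qquad i=1,\dots,n,
\end{equation}
with $0<\mu<\frac{d(q-1)}{qn}$. The longer paper~\cite{WCM2} develops the theory of the value function and of the feedback for convex $F$, and also covers bounded inputs. Relation~\eqref{eq:matched} makes the whole problem scale invariant. For given $q$, it confines the $n$ exponents $\alpha_i=d/r_i$ to a curve. Costs matched to the dynamics in the same way are used for predictive control in~\cite{CGW}. Two other lines of work are related: compactness of the support in higher order variational problems, see Bernis~\cite{Ber1,Ber2}, and finite-time turnpikes produced by norm-type tracking terms with large or singular weights~\cite{GSZ}.

Here we drop convexity, differentiability and relation~\eqref{eq:matched}, so that $(\alpha_1,\dots,\alpha_n)$ ranges over all of $\R^n_{>0}$. We obtain the following results.
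\begin{itemize}
\item For the chain and $1<q<\infty$, we find all exponents for which the settling time tends to zero with $x_0$ whatever the continuous, positive definite, homogeneous $F$, together with the best rate (Theorem~\ref{thm:main}). This contains~\cite[Theorem 14]{WCM}.
\item Among these exponents, fixed-time convergence holds exactly when $\alpha_1>\max\{\alpha_2,\dots,\alpha_n,q\}$ (Theorem~\ref{thm:fixed}). This case occurs for every $n\ge2$, but only for nonconvex $F$.
\item If $0<p<1$, the single cost $F(x)=\|x\|^p$ works for all controllable pairs $(A,B)$. The sharp rate depends only on $p$, $q$ and the controllability index, and the threshold $p=1$ cannot be raised (Theorem~\ref{thm:linear}). With a rate that we do not claim to be sharp, convergence extends to finite-cost optimal trajectories of $C^2$ systems with controllable linearization, possibly with bounded inputs (Theorem~\ref{thm:nonlinear}).
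\end{itemize}
In contrast with the convex setting of~\cite{WCM,WCM2}, we obtain neither uniqueness of minimizers nor a continuous feedback. Our estimates hold for all optimal trajectories.

Two effects of concavity drive the proofs. First, a fast transition is cheap when its velocity is measured in $L^p$ with $p<1$. This is the phenomenon behind the degeneracy of Sobolev spaces observed by Douady and Peetre~\cite{Pee}. It leads us to give each integrator its own time scale, and an interpolation estimate shows that nothing better is possible. Second, one long displacement may cost less than many short ones. We use this strict subadditivity, in the spirit of~\cite{Lio}, to prevent an optimal trajectory from splitting into many pieces.

Section~\ref{sec:problem} sets up the problem, the linear program and the basic estimates. The theorems are proved in Section~\ref{sec:main}. Examples follow in Section~\ref{sec:ex}, and open points are listed in Section~\ref{sec:concl}.

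\subsection{Notations}

We write $(e_i)$ for the canonical basis of $\R^n$, $J_n$ for the nilpotent upper Jordan block, $\|\cdot\|$ for the Euclidean norm, and $\lfloor y\rceil^a=|y|^a\operatorname{sgn}y$. For $r\in\R^n_{>0}$, set $\delta^r_\epsilon(x)=(\epsilon^{r_1}x_1,\dots,\epsilon^{r_n}x_n)$. The length of an interval $I$ is $|I|$, and $h_\tau=\tau^{-1}\mathbf 1_{[0,\tau]}$. The letters $c,C$ denote positive constants which depend only on the system and the cost and may change from line to line. Further dependence is shown by subscripts.

\section{Problem formulation and basic results}\label{sec:problem}

\subsection{Statement of the problem}

Let $(A,B)\in\R^{n\times n}\times\R^{n\times m}$ be controllable and $1<q<\infty$. Consider
\[
\dot x=Ax+Bu,\qquad \cL(x,u)=\frac{\|u\|^q}{q}+F(x),
\]
under the following assumptions.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.2cm]
\item $F$ is continuous and positive definite.
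\item There are $r\in\R^n_{>0}$ and $d>0$ such that $F(\delta^r_\epsilon(x))=\epsilon^dF(x)$ for all $\epsilon>0$ and $x\in\R^n$.
\end{enumerate}
The \emph{exponents} of the cost are $\alpha_i=d/r_i$ for $i\le n$, and $\alpha_{n+1}=q$. The smallest is denoted by $\alpha_-$ and the largest by $\alpha_+$.

We write $z=(x,u)$. The problem $(OCP)_\infty$ is to minimize $\int_0^\infty\cL(z(t))\,dt$ over $u\in L^q(\R_{\ge0},\R^m)$, with $x(0)=x_0$. Its value is $V_\infty(x_0)$. An optimal trajectory which reaches the origin stays there. The \emph{settling time} $T_{x_0}\in[0,\infty]$ is the supremum of the arrival times at the origin over all optimal trajectories from $x_0$.

\subsection{Preliminary results}

We compare $\cL$ with the model cost $\Lambda(z)=\sum_{i=1}^n|x_i|^{\alpha_i}+\|u\|^q$. The second inequality below is of the type used by Brezis and Lieb~\cite{BL}.

\begin{lem}\label{lem:cost}
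For all $z,z'$ and $\eta>0$,
\begin{equation}\label{eq:cost}
c\Lambda(z)\le\cL(z)\le C\Lambda(z),\qquad
\cL(z+z')\le(1+\eta)\cL(z)+C_\eta\Lambda(z').
\end{equation}
\end{lem}

\begin{proof}
Give the weight $d/q$ to $u$. Then $\cL$ and $\Lambda$ are continuous, positive definite and homogeneous of degree $d$, and the first claim follows from the compactness of $\{\Lambda=1\}$. For the second, we may assume $\Lambda(z)+\Lambda(z')=1$. By uniform continuity, $\cL(z+z')\le(1+\eta)\cL(z)$ when $\Lambda(z')$ is below a threshold depending on $\eta$. Above this threshold it suffices to note that $\cL(z+z')$ is bounded.
\end{proof}

Thus upper bounds up to a constant on the cost of a trajectory may be checked with $\Lambda$. Also, the cost of a sum of two trajectories is at most $C$ times the sum of their costs, so that $V_\infty(x+y)\le C(V_\infty(x)+V_\infty(y))$. Trajectories ending at the origin are always extended by zero.

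\begin{prop}\label{prop:exist}
An optimal trajectory exists from every $x_0$, and
\begin{equation}\label{eq:Vbounds}
V_\infty(x_0)\le C\sum_{i=1}^{n+1}\|x_0\|^{\alpha_i},\qquad
\|x_0\|\le C\sum_{i=1}^{n+1}V_\infty(x_0)^{1/\alpha_i}.
\end{equation}
For every $v>0$, an optimal trajectory enters $\{V_\infty\le v\}$ in time at most $C_vV_\infty(x_0)$.
\end{prop}

\begin{proof}
Steering $x_0$ to zero in unit time by a control which is linear in $x_0$ gives the first inequality. A minimizing sequence of controls has a weakly convergent subsequence in $L^q$, and the states then converge pointwise. The limit is optimal by Fatou's lemma and weak lower semicontinuity. Along it, $F(x(t))\le V_\infty(x_0)$ for some $t\in[0,1]$, and $\|x_0\|\le C(\|x(t)\|+\|u\|_{L^q})$. This gives the second inequality. Finally, the first inequality shows that $F$ has a positive lower bound on $\{V_\infty>v\}$.
\end{proof}

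Along an optimal trajectory, $V_\infty(x(t))=\int_t^\infty\cL$ decreases to zero. By~\eqref{eq:Vbounds}, the origin is therefore Lyapunov stable and globally attractive for the family of optimal trajectories.

\subsection{A linear program for the time scales}

Until Section~\ref{sec:general} we consider the chain $A=J_n$, $B=e_n$, that is, $\dot z_i=z_{i+1}$ for $i\le n$, with $z_{n+1}=u$.

Imagine moving $x_1$ by $\epsilon$ in time $\tau_1$, with a velocity which is constant except during transitions of length $\tau_2\le\tau_1$, and so on. Then $z_{i+1}$ has size $\epsilon/(\tau_1\cdots\tau_i)$ during a time $\tau_i$. The substitution $\tau_i=\epsilon^{s_i}$ motivates the next definition.

\begin{defn}
For $s\in\R^n$ with $s_1\le\dots\le s_n$, let
\[
\phi_0(s)=s_1+\alpha_1,\qquad \phi_i(s)=s_i+\alpha_{i+1}(1-s_1-\dots-s_i),\quad 1\le i\le n.
\]
Set
\begin{equation}\label{eq:LP}
\gamma=\max_{s_1\le\dots\le s_n}\ \min_{0\le i\le n}\phi_i(s),
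\end{equation}
and let $\sigma$ be the smallest value of $s_1$ among the maximizers. The exponents are \emph{regular} if $s_1=\sigma$ for every maximizer.
\end{defn}

On the set where all $\phi_i$ are nonnegative, $\phi_0$ bounds $s_1$ from below, and then $\phi_n$ bounds $s_n$ from above because $q>1$. This set is thus compact, and it contains $0$. Hence $\gamma$ and $\sigma$ are well defined and $\gamma\ge\alpha_->0$. Note also that
\begin{equation}\label{eq:phin}
\phi_n(s)\le q-(nq-1)s_1 .
\end{equation}

\begin{lem}\label{lem:LP}
The exponents are regular, except possibly when $\alpha_2=\gamma=1$. Moreover, one of the following cases holds.
\begin{enumerate}[label=(\Roman*)]
\item $\gamma=\sigma+\alpha_1$.
\item $\gamma<\sigma+\alpha_1$, $n\ge2$, $\alpha_2<1$, $\gamma=\sigma+\alpha_2(1-\sigma)$ and $\sigma<\gamma<1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s$ be a maximizer with $s_1>\sigma$, and replace $s_1$ by $(s_1+\sigma)/2$. Each $\phi_i$ with $i\ge2$ strictly increases. The functions $\phi_0,\phi_1$ are affine in the first variable alone, and are at least $\gamma$ at $\sigma$ and at $s_1$. One of them must equal $\gamma$ at the midpoint, and is then constant. This forces $\phi_1\equiv\gamma$, that is, $\alpha_2=\gamma=1$.

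Now take a maximizer with $s_1=\sigma$. Lowering $s_1$ decreases only $\phi_0$ and, if $\alpha_2<1$, $\phi_1$. By minimality of $\sigma$, either $\phi_0(s)=\gamma$, or $\alpha_2<1$ and $\phi_1(s)=\gamma$. In the latter case $n\ge2$, and~\eqref{eq:phin} gives $\sigma<q/(nq-1)<1$. Hence $\sigma<\gamma<1$.
\end{proof}

We will use~\eqref{eq:LP} in the following form. For $0<\epsilon<1$ and $\tau_1\ge\dots\ge\tau_n>0$,
\begin{equation}\label{eq:LPmult}
\max\Big\{\tau_1\epsilon^{\alpha_1},\ \max_{1\le i\le n}\tau_i\Big(\frac{\epsilon}{\tau_1\cdots\tau_i}\Big)^{\alpha_{i+1}}\Big\}\ge\epsilon^\gamma,
\end{equation}
with equality exactly when $\tau_i=\epsilon^{s_i}$ for a maximizer $s$.

\subsection{Steering and interpolation estimates}

For $1\le k\le n$, $b\ge0$ and $\theta>0$, define
\begin{align*}
G_k(b,\theta)&=\inf_{\theta\ge\tau_k\ge\dots\ge\tau_n>0}\ \max_{k\le i\le n}\ \tau_i\Big(\frac b{\tau_k\cdots\tau_i}\Big)^{\alpha_{i+1}},\\
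E_k(b,\theta)&=G_k(b,\theta)+\theta\sum_{i=1}^k(b\,\theta^{k-i})^{\alpha_i},
\end{align*}
and let $G_{n+1}=0$. The function $G_k$ is nondecreasing in $b$ and nonincreasing in $\theta$. For $R\ge1$, $0<\tau\le\theta$ and $j\le k$, one has
\begin{gather}
R^{\alpha_-}G_k(b,\theta)\le G_k(Rb,\theta)\le G_k(Rb,\theta/R)\le R^{(n+1)\alpha_+}G_k(b,\theta),\label{eq:G1}\\
G_k(b,\theta)\le\max\{\tau(b/\tau)^{\alpha_{k+1}},\,G_{k+1}(b/\tau,\tau)\},\label{eq:G2}\\
G_k(b\,\theta^{j-k},\theta)\le G_j(b,\theta).\label{eq:G3}
\end{gather}
Indeed, the last inequality in~\eqref{eq:G1} follows by dividing all $\tau_i$ by $R$, \eqref{eq:G2} by taking $\tau_k=\tau$, and~\eqref{eq:G3} from $b\,\theta^{j-k}\le b/(\tau_j\cdots\tau_{k-1})$.

The first lemma realizes the motion imagined above. It uses the classical device of convolving boxes of decreasing widths~\cite[Section 1.3]{Hor}.

\begin{lem}\label{lem:steer}
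Let $b\in\R$ and $\tau_k\ge\dots\ge\tau_n>0$. There is a trajectory from $be_k$ to $0$, of duration $2n\tau_k$, such that
\begin{enumerate}
\item $|z_i|\le C|b|\tau_k^{k-i}$ for $i\le k$;
\item for $k\le i\le n$, $|z_{i+1}|\le C|b|/(\tau_k\cdots\tau_i)$, and $z_{i+1}$ vanishes outside a set of measure at most $C\tau_i$.
\end{enumerate}
Consequently, for every $\theta>0$, the points $be_k$ and $0$ can be joined in either direction in time at most $2n\theta$, at cost at most $CE_k(|b|,\theta)$.
\end{lem}

\begin{proof}
The function $\rho=h_{\tau_k}*\dots*h_{\tau_n}$ is a probability density supported in $[0,n\tau_k]$. The derivative of $h_\tau*f$ is $(f-f(\cdot-\tau))/\tau$. Hence, for $k\le i\le n$, $\rho^{(i-k)}$ is a sum of $2^{i-k}$ translates of $\pm(\tau_k\cdots\tau_{i-1})^{-1}h_{\tau_i}*\dots*h_{\tau_n}$. It is therefore bounded by $2^n/(\tau_k\cdots\tau_i)$ and vanishes outside a set of measure at most $n2^n\tau_i$.

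On polynomials of degree less than $k$, the map $P\mapsto\int P(\cdot+t/\tau_k)\rho(t)\,dt$ is triangular in the monomial basis, with unit diagonal and entries bounded in terms of $n$. The same is then true of its inverse. Lagrange interpolation at $0,\dots,k-1$ thus gives numbers $c_l$, bounded in terms of $n$, such that $g(t)=\sum_{l=0}^{k-1}c_l\rho(t-l\tau_k)$ satisfies $\int Pg=P(0)$ for all these polynomials. Put
\[
x_1(t)=\frac b{(k-1)!}\Big(t^{k-1}-\int_0^t(t-t')^{k-1}g(t')\,dt'\Big),\qquad z_{i+1}=x_1^{(i)}.
\]
Then $x(0)=be_k$, and $x_1(t)=0$ for $t\ge2n\tau_k$. Item 2 holds because $z_{i+1}=-bg^{(i-k)}$ for $i\ge k$. Item 1 follows by integration from $\|g\|_{L^1}\le C$.

The cost bound follows by choosing the $\tau_i$ almost optimally in $G_k(|b|,\theta)$. For the opposite direction, use the trajectory $t\mapsto((-1)^{i-k}z_i(2n\tau_k-t))_i$.
\end{proof}

\begin{cor}\label{cor:steer}
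Let $|b|\le\epsilon<1$. Then $be_1$ and $0$ can be joined in either direction in time at most $2n\epsilon^\sigma$, at cost at most $C\epsilon^\gamma$. If $\sigma\ge0$, then $V_\infty(x)\le C\|x\|^\gamma$ for $\|x\|<1$.
\end{cor}

\begin{proof}
Take $\tau_i=\epsilon^{s_i}$ for a maximizer with $s_1=\sigma$, and set $b_k=\epsilon/(\tau_1\cdots\tau_{k-1})$. Equality in~\eqref{eq:LPmult} gives $G_k(b_k,\tau_k)\le\epsilon^\gamma$, and $\tau_kb_i^{\alpha_i}\le\epsilon^\gamma$ for $i\le k$. Since $b_k\tau_k^{k-i}\le b_i$, we get $E_k(b_k,\tau_k)\le C\epsilon^\gamma$. The case $k=1$ gives the first claim. If $\sigma\ge0$, then $b_k\ge\epsilon$ for all $k$. Take $\epsilon=\|x\|$ and add the trajectories issued from the points $x_ke_k$.
\end{proof}

The next estimate, of Landau--Kolmogorov type, is a converse to Lemma~\ref{lem:steer}.

\begin{lem}\label{lem:interp}
Let $K,v>0$, and let $z$ be a trajectory on a compact interval $I$ of length $\ell>0$ with $\int_I\Lambda(z)\le Kv$. Set $M_k=\max_I|x_k|$ and fix $1\le j\le n$. Assume that $x$ vanishes at some point of $I$, or that
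\begin{equation}\label{eq:long}
G_j\big((v/\ell)^{1/\alpha_j},\ell\big)\le v .
\end{equation}
Then, for each $k\in\{j,\dots,n\}$, there is $\theta_k\in(0,\ell]$ such that $E_k(M_k,\theta_k)\le C_Kv$.
\end{lem}

\begin{proof}
For each $k$ we choose an interval $I_k\subset I$ on which $|x_k|\ge M_k/2$. If this inequality holds on all of $I$, we call $k$ \emph{steady} and take $I_k=I$. Otherwise we choose $I_k$ so that $|x_k|$ equals $M_k$ at one endpoint and $M_k/2$ at the other. Let $\theta_k=|I_k|$.

If a $C^1$ function $y$ satisfies $|\dot y|\ge M$ on an interval of length $\theta$, then $|y|\ge M\theta/4$ on the first or on the last quarter of that interval. By iteration, for $i\le k$, we have $|x_i|\ge cM_k\theta_k^{k-i}$ on an interval of length $4^{i-k}\theta_k$. Therefore
\begin{equation}\label{eq:low}
\theta_k(M_k\theta_k^{k-i})^{\alpha_i}\le C_Kv,\qquad i\le k .
\end{equation}
It remains to prove $G_k(M_k,\theta_k)\le C_Kv$. We use downward induction on $k\ge j$.

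Suppose that $k$ is steady. If $x$ vanishes somewhere, then $M_k=0$ and there is nothing to prove. Otherwise~\eqref{eq:low} gives $M_k\le C_K(v/\ell)^{1/\alpha_j}\ell^{j-k}$, and we conclude by~\eqref{eq:G1}, \eqref{eq:G3} and~\eqref{eq:long}.

Suppose that $k$ is not steady. Then $\int_{I_k}|z_{k+1}|\ge M_k/2$. The subset of $I_k$ where $|z_{k+1}|\ge M_k/(4\theta_k)$ contributes at least $M_k/4$ to this integral. Since $\int_I|z_{k+1}|^{\alpha_{k+1}}\le Kv$, the function $|z_{k+1}|$ takes on this subset a value $w$ with $w^{\alpha_{k+1}-1}\le4Kv/M_k$. Put $\tau=M_k/(4w)$. Then $\tau\le\theta_k$ and $\tau w^{\alpha_{k+1}}\le Kv$, so~\eqref{eq:G2} gives
\[
G_k(M_k/4,\theta_k)\le\max\{Kv,\,G_{k+1}(w,\tau)\}.
\]
The last term is zero if $k=n$. If $k<n$, then $w\le M_{k+1}$, and integrating $x_{k+1}$ over $I_{k+1}$ gives $\theta_{k+1}M_{k+1}/2\le2M_k$. Hence $\tau\ge\theta_{k+1}/16$, and
\[
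G_{k+1}(w,\tau)\le G_{k+1}(M_{k+1},\theta_{k+1}/16)\le C_Kv
\]
by~\eqref{eq:G1} and the induction hypothesis. One more use of~\eqref{eq:G1} completes the step.
\end{proof}

\begin{cor}\label{cor:cut}
Assume $\sigma>0$ and $0<v<1$. Let $z$ be a trajectory on a compact interval $I$ with $|I|\ge v^{\sigma/\gamma}$ and $\int_I\Lambda(z)\le Kv$. Then, for all $t,t'\in I$:
\begin{enumerate}
\item $x(t)-x_1(t)e_1$ and $0$ can be joined in either direction in time at most $2nv^{\sigma/\gamma}$, at cost at most $C_Kv$;
\item $|x_1(t)-x_1(t')|\le C_Kv^{1/\gamma}$;
\item $|x_1(t)|^{\alpha_1}\le C_K(v/|I|+v^{\alpha_1/\gamma})$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $v=\epsilon^\gamma$ and $\ell=\epsilon^\sigma$. We apply Lemma~\ref{lem:interp} on an arbitrary subinterval of length $\ell$, following the cases of Lemma~\ref{lem:LP}.

In case (I), $(v/\ell)^{1/\alpha_1}=\epsilon$, and a maximizer with $s_1=\sigma$ shows that~\eqref{eq:long} holds with $j=1$. In particular $E_1(M_1,\theta_1)\le C_Kv$. On the other hand, \eqref{eq:LPmult} and~\eqref{eq:G1} give $E_1(R\epsilon,\theta_1)\ge R^{\alpha_-}v$ for $R\ge1$. Thus $|x_1|\le C_K\epsilon$ on $I$, which gives item 2.

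In case (II), $(v/\ell)^{1/\alpha_2}=\epsilon/\ell$, and the same maximizer gives~\eqref{eq:long} with $j=2$. In particular $G_2(M_2,\ell)\le C_Kv$. Take $\tau_1=\ell/2$ in~\eqref{eq:LPmult}. The terms $\tau_1\epsilon^{\alpha_1}$ and $\tau_1^{1-\alpha_2}\epsilon^{\alpha_2}$ are then smaller than $v$, so $G_2(2\epsilon/\ell,\ell/2)\ge v$. By~\eqref{eq:G1}, first $G_2(\epsilon/\ell,\ell)\ge cv$, and then $M_2\le C_K\epsilon^{1-\sigma}$. As $\alpha_2<1$,
\[
\int_I|x_2|\le\max_I|x_2|^{1-\alpha_2}\int_I|x_2|^{\alpha_2}\le C_K\epsilon^{(1-\sigma)(1-\alpha_2)+\gamma}=C_K\epsilon,
\]
which again gives item 2.

In both cases $E_k(M_k,\theta_k)\le C_Kv$ for $k\ge2$, so item 1 follows from Lemma~\ref{lem:steer} by superposition. Item 3 follows from item 2 and $\min_I|x_1|^{\alpha_1}\le Kv/|I|$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Finite-time stabilization}

In case (II), a trajectory can rest cheaply near an equilibrium $be_1$ from which the cost-to-go is still large. A long interval of small cost therefore does not immediately show that the trajectory is about to arrive. We will show that an optimal trajectory makes few such stops. With multi-input systems in view, we allow several chains.

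\begin{prop}\label{prop:upper}
Consider finitely many chains, each with its own input and its own exponents, and assume $\sigma>0$ for each of them. Let $\Lambda$ be the sum of their model costs, and let $\cL$ be any continuous running cost satisfying~\eqref{eq:cost}. Let $\kappa$ be the smallest of the ratios $\sigma/\gamma$. Then there are $H,v_0>0$ such that every optimal trajectory of cost $v\le v_0$ reaches the origin in time at most $Hv^\kappa$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:LP}, $0<\kappa<1$. Call a chain \emph{free} if its parameters satisfy $\alpha_1/\gamma+\kappa>1$. A free chain is in case (II). We may thus fix $\gamma_*\in(0,1)$ and $\omega>0$ such that
\[
\sigma<\gamma\le\gamma_*,\qquad \alpha_1/\gamma\ge1-\kappa+\omega\qquad\text{for every free chain.}
\]
A number $\xi\in(0,1)$, an integer $H$ and a small $v_0<1$ will be chosen later, in this order. Constants $C$ do not depend on them.

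Fix an optimal trajectory, a number $0<v\le v_0$, and a compact interval $I$ of length $Hv^\kappa$ on which the cost is at most $v$. Divide $I$ into $H$ cells of length $v^\kappa$. Let $Q$ be the set of left endpoints of the cells of cost at most $\xi v$. It has at least $H-1/\xi$ elements.

\smallskip
\emph{Step 1: stopping at a time of $Q$ is cheap.} For $t\in Q$, let $\pi(t)$ be the state obtained from $x(t)$ by keeping the first coordinate of each free chain and setting all other coordinates to zero. It is an equilibrium for $u=0$. Apply Corollary~\ref{cor:cut} to each chain, on the cell starting at $t$, with $\xi v$ in place of $v$. Item 3 gives
\[
|x_1(t)|^{\alpha_1}\le C\big((\xi v)^{1-\kappa}+(\xi v)^{\alpha_1/\gamma}\big).
\]
For a free chain the first term dominates, so
\begin{equation}\label{eq:rest}
\Lambda(\pi(t),0)\le C(\xi v)^{1-\kappa}.
\end{equation}
For the other chains, $|x_1(t)|\le C(\xi v)^{1/\gamma}$. By item 1 and Corollary~\ref{cor:steer}, $x(t)-\pi(t)$ and $0$ can be joined in either direction in time at most $C(\xi v)^\kappa$, at cost at most $C\xi v$. After translation by $\pi(t)$, and thanks to~\eqref{eq:rest}, the same holds for $x(t)$ and $\pi(t)$.

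\smallskip
\emph{Step 2: few pieces have comparable costs.} Let $\xi v\le w\le v$. Suppose that
\[
t_1<t_1'\le t_2<t_2'\le\dots\le t_N<t_N'
\]
belong to $Q$, and that the cost on each $[t_l,t_l']$ lies in $[w,2w]$. Set $D_0=0$ and $D_l=\sum_{i\le l}(\pi(t_i')-\pi(t_i))$. Each $[t_l,t_l']$ contains a cell, so item 2 of Corollary~\ref{cor:cut} applies with $w$ in place of $v$. The component of $D_l$ in a free chain is therefore at most $CNw^{1/\gamma}$ in modulus, and
\begin{equation}\label{eq:shift}
\Lambda(D_l,0)\le C_Nv^{1-\kappa+\omega}.
\end{equation}

We build a competitor which deletes the $N$ pieces and makes up for all their displacements at once. Follow $x$ until $t_1$. For $l=1,\dots,N-1$, use translates of the arcs of Step 1 to go
\[
x(t_l)-D_{l-1}\ \longrightarrow\ \pi(t_l)-D_{l-1}=\pi(t_l')-D_l\ \longrightarrow\ x(t_l')-D_l,
\]
and then follow the trajectory $x-D_l$ over $[t_l',t_{l+1}]$. Finally go
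\[
x(t_N)-D_{N-1}\ \longrightarrow\ \pi(t_N')-D_N\ \longrightarrow\ \pi(t_N')\ \longrightarrow\ x(t_N'),
\]
and resume $x$. The deletion saves at least $Nw$. There are three new contributions.
\begin{itemize}
\item By~\eqref{eq:shift}, the $2N$ arcs coming from Step 1 cost at most $CN\xi v+C_Nv^{1+\omega}$.
\item By~\eqref{eq:cost} and~\eqref{eq:shift}, translating the retained pieces adds at most $\eta v+C_{N,\eta}Hv^{1+\omega}$, for any $\eta>0$.
\item If $v_0$ is small in terms of $N$, Corollary~\ref{cor:steer} steers $-D_N$ to $0$ in time at most $CN^{\gamma_*}w^\kappa$, at cost at most $CN^{\gamma_*}w$. By~\eqref{eq:rest} and $\xi v\le w$, the translate of this arc by $\pi(t_N')$ still costs at most $CN^{\gamma_*}w$.
\end{itemize}
Optimality yields
\begin{equation}\label{eq:compare}
Nw\le C_0N\xi v+C_0N^{\gamma_*}w+\eta v+C_{N,\eta}Hv^{1+\omega},
\end{equation}
where $C_0\ge1$ does not depend on $N,\xi,H,\eta$.

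We now fix the parameters. Choose an integer $N$ with $C_0N^{\gamma_*}\le N/4$. Set $P=N(1+\log_2(1/\xi))$, and choose $\xi$ so small that
\[
2P\,(4C_0\xi)^\kappa\le1 .
\]
Take an integer $H\ge2(P+1/\xi)$ and $\eta=\xi/8$. Finally take $v_0$ small enough for the constructions above and such that $C_{N,\eta}Hv_0^\omega\le\xi/8$.

Put $v'=4C_0\xi v<v$. If $w\ge v'$, the right-hand side of~\eqref{eq:compare} is at most $Nw/2+\xi v/4<Nw$, which is impossible. Now consider any family of nonoverlapping intervals with endpoints in $Q$, each of cost at least $v'$. Each range $[2^iv',2^{i+1}v']$ with $i\ge0$ and $2^iv'\le v$ contains at most $N-1$ of their costs. So the family has at most $P-1$ members.

\smallskip
\emph{Step 3: iteration.} Split $Q$ into consecutive groups from left to right. A new group starts at the first point of $Q$ for which the cost accumulated since the first point of the current group is at least $v'$. By Step 2 there are at most $P$ groups, so one of them has at least $(H-1/\xi)/P$ points. Its convex hull has cost less than $v'$, and length at least
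\[
\Big(\frac{H-1/\xi}{P}-1\Big)v^\kappa\ge\frac{Hv^\kappa}{2P}\ge H(v')^\kappa .
\]
Thus $I$ contains a compact interval of length $H(v')^\kappa$ on which the cost is at most $v'$.

Let now $v\in(0,v_0]$ be the total cost, and start from $I=[0,Hv^\kappa]$. We obtain nested compact intervals of length $Hv_i^\kappa$ and cost at most $v_i$, where $v_i=(4C_0\xi)^iv$, $i\ge1$. The mean value of $\cL$ on them is at most $v_i^{1-\kappa}/H$, which tends to zero. Since $x$ is continuous and $\cL\ge c\Lambda$, the state vanishes at their common point.
\end{proof}

We turn to the lower bound, for a single chain and any sign of $\sigma$.

\begin{prop}\label{prop:lower}
Assume that the exponents are regular, and let $0<\epsilon<1$. If a trajectory joins $\epsilon e_1$ to $0$ in time $T$ and $\int_0^T\Lambda\le K\epsilon^\gamma$, then $T\ge c_K\epsilon^\sigma$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:interp} gives $G_1(\epsilon,T)\le G_1(M_1,\theta_1)\le C_K\epsilon^\gamma$. So there are $T\ge\tau_1\ge\dots\ge\tau_n$ for which the terms of index $i=1,\dots,n$ in~\eqref{eq:LPmult} are at most $C_K\epsilon^\gamma$. Replace $\tau_1$ by $R\tau_1$, with $R>1$. The terms with $i\ge2$ are divided by a positive power of $R$, and so is the term $i=1$ if $\alpha_2>1$. Fix $R$, independently of $\epsilon$, so that they become at most $\epsilon^\gamma$.

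The remaining terms are nondecreasing functions of the first time scale alone, and they are at most $\epsilon^\gamma$ when this scale equals $\epsilon^\sigma$. If $R\tau_1<\epsilon^\sigma$, we would therefore have a maximizer with $s_1>\sigma$. Hence $T\ge\tau_1\ge\epsilon^\sigma/R$.
\end{proof}

The two propositions lead to our main result.

\begin{thm}\label{thm:main}
Consider the integrator chain with $1<q<\infty$ and arbitrary exponents $\alpha_1,\dots,\alpha_n>0$. Let $\gamma,\sigma$ be given by~\eqref{eq:LP}.
\begin{enumerate}
\item If $\sigma>0$, then for every $F$ satisfying (F1)--(F2) with these exponents, all optimal trajectories reach the origin in finite time. The settling time is bounded on bounded sets and, for $x_0$ near the origin,
\[
T_{x_0}\le CV_\infty(x_0)^{\sigma/\gamma}\le C'\|x_0\|^\sigma .
\]
\item Whatever the sign of $\sigma$, the inequality $T_{\epsilon e_1}\ge c\,\epsilon^\sigma$, for all small $\epsilon>0$, holds for every such $F$ if the exponents are regular (in particular if $\alpha_2\ne1$), and for at least one such $F$ otherwise.
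\end{enumerate}
In particular, $\lim_{x_0\to0}T_{x_0}=0$ holds for all such $F$ if and only if $\sigma>0$.
\end{thm}

\begin{proof}
Item 1 follows from Propositions~\ref{prop:exist} and~\ref{prop:upper} and Corollary~\ref{cor:steer}. For regular exponents, item 2 follows from Proposition~\ref{prop:lower}, since $V_\infty(\epsilon e_1)\le C\epsilon^\gamma$.

Suppose that the exponents are not regular. By Lemma~\ref{lem:LP}, $\alpha_2=\gamma=1$, $n\ge2$ and $\sigma=1-\alpha_1$. Let $s$ be a maximizer with $s_1>\sigma$. For $K>0$, the function
\[
F(x)=K\big|x_2+\lfloor x_1\rceil^{\alpha_1}\big|+\sum_{i=1}^n|x_i|^{\alpha_i}
\]
satisfies (F1)--(F2). Choose a continuous function $Y:\R\to[0,1]$ with finitely many affine pieces, equal to $1$ on $\R_{\le0}$ and to $0$ near $+\infty$, such that $\int_0^\infty|\dot Y+Y^{\alpha_1}|<1/8$. To obtain it, interpolate finely the solution of $\dot y=-y^{\alpha_1}$, $y(0)=1$, until it equals $1/32$, and then descend steeply to zero.

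Let $\ell=\epsilon^\sigma$ and $\tau_i=\epsilon^{s_i}$. The function $x_1=\epsilon Y(\cdot/\ell)*h_{\tau_2}*\dots*h_{\tau_n}$ defines a trajectory from $\epsilon e_1$. Its second derivative is a finite combination, with fixed coefficients, of translates of $(\epsilon/\ell)h_{\tau_2}*\dots*h_{\tau_n}$. As in Lemma~\ref{lem:steer}, for $i\ge2$,
\[
\int|z_{i+1}|^{\alpha_{i+1}}\le C\tau_i\Big(\frac{\epsilon}{\ell\tau_2\cdots\tau_i}\Big)^{\alpha_{i+1}}\le C\Big(\frac{\tau_1}{\ell}\Big)^{\alpha_{i+1}}\epsilon=o(\epsilon).
\]
Since $\tau_2/\ell\to0$, the function $x_1(\ell\,\cdot)/\epsilon$ tends to $Y$ uniformly, and its derivative tends to $\dot Y$ in $L^1$. As $\ell\epsilon^{\alpha_1}=\epsilon$, the cost divided by $\epsilon$ tends to
\[
K\int_0^\infty|\dot Y+Y^{\alpha_1}|+\int_0^\infty(Y^{\alpha_1}+|\dot Y|).
\]
Fix $K$ so large that this is less than $K/4$. Then $V_\infty(\epsilon e_1)\le K\epsilon/4$ for small $\epsilon$.

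On the other hand, consider a trajectory from $\epsilon e_1$ which reaches $0$ at time $T$. Between the last time $t<T$ with $|x_1(t)|=\epsilon$ and the time $T$, it costs at least $K(\epsilon-T\epsilon^{\alpha_1})$. If it is optimal, we get $T\ge\frac34\epsilon^\sigma$.
\end{proof}

\subsection{Explicit exponents}

For $0<p<1$, set $\sigma_1(p,q)=1-p/q$ and
\begin{equation}\label{eq:sigman}
\sigma_n(p,q)=\frac{p(q-p)(1-p)^{n-2}}{q-p+pq-(q-p)(1-p)^{n-1}},\qquad n\ge2 .
\end{equation}

\begin{prop}\label{prop:explicit}
The linear program has the following properties.
\begin{enumerate}
\item For the weights~\eqref{eq:matched} with any $\mu>0$, one has $\sigma=\mu/r_1$ and $\gamma=(d+\mu)/r_1$.
\item If $\alpha_2,\dots,\alpha_n\ge1$, then $\sigma=\min_{1\le i\le n}\frac1i(1-\alpha_1/\alpha_{i+1})$.
\item If $\alpha_1=\dots=\alpha_n=p<1$, then $\sigma=\sigma_n(p,q)>0$, and $\gamma$ and $\sigma/\gamma$ are nonincreasing in $n$.
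\item If $n\ge2$ and $\min\{\alpha_1,\alpha_2\}=\alpha_-<1$, then $\sigma>0$.
\end{enumerate}
\end{prop}

\begin{proof}
1. When all $s_i$ equal $\mu/r_1$, all $\phi_i$ equal $(d+\mu)/r_1$. A smaller $s_1$ lowers $\phi_0$, and a larger one lowers $\phi_n$ by~\eqref{eq:phin}.

2. For $i\ge1$, $\phi_i$ is nonincreasing in each variable, so we may take $s_1=\dots=s_n$. Then $\phi_0$ is increasing, and the smallest maximizer is the first point where $\phi_0$ meets some $\phi_i$, that is, where $\alpha_1=\alpha_{i+1}(1-is_1)$.

3. For $n\ge2$, put
\[
\kappa_n=\frac{(q-p)(1-p)^{n-2}}{q-p+pq},\qquad \gamma_n=\frac p{1-(1-p)\kappa_n},
\]
so that $\sigma_n=\kappa_n\gamma_n$ and $\gamma_n=p+(1-p)\sigma_n$. Let $s_i=\sigma_n(1-p)^{1-i}$ for $i<n$, and $s_n=s_{n-1}$. Then $\phi_0(s)>\phi_1(s)=\gamma_n$, and $\phi_{i+1}(s)-\phi_i(s)=(1-p)s_{i+1}-s_i=0$ for $1\le i\le n-2$. Moreover,
\begin{equation}\label{eq:iso}
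s_{n-1}=\frac{(q-p)\gamma_n}{q-p+pq},\qquad 1-s_1-\dots-s_{n-1}=\frac{\gamma_n-s_{n-1}}p=\frac{q\gamma_n}{q-p+pq},
\end{equation}
which gives $\phi_n(s)=\gamma_n$.

Let $s'$ be ordered with $\min_i\phi_i(s')\ge\gamma_n$. For $1\le i<n$, $\phi_i$ increases with the $i$th variable and decreases with the earlier ones. By induction $s_i'\ge s_i$ for $i<n$, and then $s_n'\ge s_n$. As $\phi_n$ is strictly decreasing in each variable, $s'=s$. Hence $(\gamma,\sigma)=(\gamma_n,\sigma_n)$. For $n=1$, item 2 gives $\sigma=1-p/q$, whence $\sigma/\gamma=\kappa_2$ and $\gamma=p/(1-\kappa_2)\ge\gamma_2$. The monotonicity follows.

4. Evaluate the $\phi_i$ at the point $s$ of item 3, with $p=\alpha_-$. By~\eqref{eq:iso}, $1-s_1-\dots-s_i>0$ for $i<n$, so raising the exponents above $p$ does not lower any $\phi_i(s)$. Thus $\gamma\ge\gamma_n>\alpha_-$. Since $\gamma\le\alpha_1+\sigma$ and $\gamma\le\alpha_2+(1-\alpha_2)\sigma$, we get $\sigma>0$.
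\end{proof}

For the weights~\eqref{eq:matched}, the map $x(\cdot)\mapsto\delta^r_\epsilon(x(\epsilon^{-\mu}\cdot))$ preserves optimality, so $T_{x_0}$ is homogeneous of degree $\mu$. Theorem~\ref{thm:main} and item 1 then give $T_{x_0}\le C\sum_i|(x_0)_i|^{\mu/r_i}$ on $\R^n$. This is~\cite[Theorem 14]{WCM}, now for every $\mu>0$ and without convexity or differentiability.

\subsection{Fixed-time stabilization}

When the problem is not scale invariant, different terms of the cost can dominate at the origin and at infinity. A single homogeneous $F$ can then produce a bounded settling time.

\begin{thm}\label{thm:fixed}
Consider the integrator chain, with $F$ satisfying (F1)--(F2) and $\sigma>0$. Then $\sup_{x_0\in\R^n}T_{x_0}<\infty$ if and only if $\alpha_1>\max\{\alpha_2,\dots,\alpha_n,q\}$.
\end{thm}

\begin{proof}
We begin with an observation. Let $j\le n$ be such that $\alpha_j>\alpha_i$ for $j<i\le n+1$. Choose $\lambda\in(0,1)$ with $(1+n\lambda)\alpha_i\le\alpha_j$ for these $i$. For $b\ge1$, put $\ell=b^{-\lambda}$ and $v=b^{\alpha_j-\lambda}$. Taking all $\tau_i$ equal to $\ell$ shows that $G_j(b,\ell)\le v$, which is~\eqref{eq:long}. By Lemmas~\ref{lem:interp} and~\ref{lem:steer}, on any interval of length $b^{-\lambda}$ and cost at most $Kb^{\alpha_j-\lambda}$,
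\begin{equation}\label{eq:fast}
V_\infty\Big(\sum_{k=j}^nx_k(t)e_k\Big)\le C_Kb^{\alpha_j-\lambda}.
\end{equation}

\emph{Sufficiency.} Use~\eqref{eq:fast} with $j=1$ and $K=1$, and call its constant $C_1$. Let $V_\infty(x_0)\le W$ with $W\ge2C_1$, and define $b\ge1$ by $b^{\alpha_1-\lambda}=W/(2C_1)$. Along an optimal trajectory, one of the first $\lceil2C_1\rceil$ consecutive intervals of length $b^{-\lambda}$ has cost at most $b^{\alpha_1-\lambda}$. On it, $V_\infty\le W/2$. So the level $W/2$ is reached in time at most $CW^{-\lambda/(\alpha_1-\lambda)}$. Summing over $W=2^iC_1$, $i\ge1$, shows that $\{V_\infty\le C_1\}$ is reached in bounded time. This set is bounded by~\eqref{eq:Vbounds}, and Theorem~\ref{thm:main} applies.

\emph{Necessity.} Assume $\alpha_1\le\beta:=\max_{i\ge2}\alpha_i$, and suppose that $T_{x_0}\le T$ for all $x_0$. Let $j\in\{2,\dots,n+1\}$ be the largest index with $\alpha_j=\beta$. Note that $\beta>1$ and that $V_\infty(x)\le C(1+\|x\|^\beta)$ by~\eqref{eq:Vbounds}.

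For $b\ge1$, take an optimal trajectory from $be_1$ and set $Y_b=(x_1,\dots,x_{j-1})/b$. Then $Y_b$ is a trajectory of a chain of length $j-1$ which vanishes after time $T$, and its input $w_b=z_j/b$ is bounded in $L^\beta$. Along a sequence $b\to\infty$, $Y_b$ therefore converges uniformly to a continuous $Y$ with $Y(0)\ne0$. Let $T_*\in(0,T]$ be the smallest time after which $Y$ vanishes identically.

Fix $0\le t<t'<T_*$. If $j\le n$ and $b$ is large, then $[t,t']$ contains an interval of length $b^{-\lambda}$ and cost at most $Kb^{\beta-\lambda}$, with $K$ independent of $b$. By~\eqref{eq:fast}, there is $t_b\in[t,t']$ such that
\[
b^{-\beta}V_\infty(x(t_b))\le C\|Y_b(t_b)\|^\beta+o(1),
\]
where $C$ is independent of $t,t'$. If $j=n+1$, this holds directly with $t_b=t$. The left-hand side is at least $c\int_{t'}^\infty|w_b|^\beta$. Moreover, by variation of constants and H\"older's inequality,
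\[
\|Y_b(t')\|\le C_T\big(\|Y_b(T_*)\|+(T_*-t')^{1-1/\beta}\|w_b\|_{L^\beta(t',\infty)}\big).
\]
Let $b\to\infty$ and then $t\to t'$. We obtain $\|Y(t')\|\le C_T(T_*-t')^{1-1/\beta}\|Y(t')\|$. Hence $Y$ vanishes on a left neighborhood of $T_*$, a contradiction.
\end{proof}

If $F$ is convex, then all $\alpha_i\ge1$, and $\sigma>0$ requires $\alpha_1<q$ by Proposition~\ref{prop:explicit}. The fixed-time case of Theorem~\ref{thm:fixed} therefore contains no convex $F$.

\subsection{General linear and nonlinear systems}\label{sec:general}

The \emph{controllability index} of $(A,B)$ is the least $\nu$ such that $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. We use Brunovsk\'y's theorem~\cite{Bru}: if $(A,B)$ is controllable and $B$ is injective, then a linear change of state coordinates and a substitution $u=Sx+Ru'$, with $R$ invertible, turn the system into $m$ integrator chains, the longest of which has length $\nu$.

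\begin{thm}\label{thm:linear}
Let $(A,B)$ be controllable with index $\nu$, and let $1<q<\infty$. Let $F$ satisfy (F1) and $F(\epsilon x)=\epsilon^pF(x)$ for all $\epsilon>0$.
\begin{enumerate}
\item If $0<p<1$, all optimal trajectories reach the origin in finite time and, for small $\epsilon$,
\[
c\,\epsilon^{\sigma_\nu(p,q)}\le\sup_{\|x_0\|\le\epsilon}T_{x_0}\le C\epsilon^{\sigma_\nu(p,q)}.
\]
\item If $1<p\le q$ and $\nu\ge2$, then $T_{x_0}$ does not tend to zero as $x_0\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Optimal controls take values in $(\ker B)^\perp$, so we may assume that $B$ is injective and use Brunovsk\'y's coordinates. Let $\Pi$ be the projection onto the closed unit ball, and set
\[
\tilde\cL(x,u')=F(x)+\frac1q\|S\Pi(x)+Ru'\|^q .
\]
Since $p\le q$, we have $\|\Pi(x)-\Pi(y)\|^q\le2^q\|x-y\|^p$. With Lemma~\ref{lem:cost}, this shows that $\tilde\cL$ satisfies~\eqref{eq:cost}, with exponent $p$ for every state coordinate and $q$ for every input. Proposition~\ref{prop:exist} holds for $\tilde\cL$ with the same proof. By~\eqref{eq:Vbounds}, a trajectory whose total cost is small, for $\cL$ or for $\tilde\cL$, stays in the unit ball, where the two costs agree. The two problems thus have the same values and the same optimal trajectories near the origin.

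Let $p<1$. By item 3 of Proposition~\ref{prop:explicit}, the longest chain has the smallest $\gamma$ and the smallest $\sigma/\gamma$. Proposition~\ref{prop:upper}, together with Corollary~\ref{cor:steer} applied to each chain, gives the upper bound. Since all optimal trajectories tend to the origin, they all reach it in finite time.

For the lower bounds, start from $\epsilon e_1$ in the longest chain and from zero in the others. The exponents of this chain are regular in both items, and the optimal cost is at most $C\epsilon^\gamma$. Proposition~\ref{prop:lower} gives an arrival time of at least $c\epsilon^\sigma$. By Proposition~\ref{prop:explicit}, $\sigma=\sigma_\nu(p,q)$ in item 1 and $\sigma=0$ in item 2.
\end{proof}

Consider finally $\dot x=f(x,u)$, $u\in U\subset\R^m$, with a Borel running cost $\cL$. A trajectory is now a pair, defined on $\R_{\ge0}$, of a locally absolutely continuous state and a measurable $U$-valued control which satisfy the equation almost everywhere. At this level of generality we do not assert that minimizers exist.

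\begin{thm}\label{thm:nonlinear}
Assume that $U$ is a neighborhood of $0$, that $f$ is $C^2$ near $(0,0)$ with $f(0,0)=0$, and that the linearization at $(0,0)$ is controllable. Let $0<p<1$, and assume that
\[
\cL(x,u)\ge c\min\{\|x\|^p,1\}\ \text{ everywhere},\qquad \cL(z)\le C\|z\|^p\ \text{ near }z=0 .
\]
Set $\zeta=(1-p)^n/(4n)$. Then $V_\infty(x_0)\le C\|x_0\|^{p+\zeta}$ near the origin. Every optimal trajectory of finite cost reaches the origin in finite time, and this time is at most $C\|x_0\|^\zeta$ for $x_0$ near the origin.
\end{thm}

\begin{proof}
Let $\epsilon=\|x_0\|$ be small, $s_i=(1-p)^{n-i}/(4n)$ and $\tau_i=\epsilon^{s_i}$. Then
\[
s_1+\dots+s_n\le\tfrac14,\qquad s_i-p(s_1+\dots+s_i)=\zeta\le s_1\quad\text{for all }i.
\]
Put the linearization in Brunovsk\'y form, after discarding redundant inputs. Apply Lemma~\ref{lem:steer} with these time scales to each coordinate of $x_0$, and add the results. We obtain a trajectory $\bar z=(\bar x,\bar u)$ of the linearization, from $x_0$ to $0$, of duration $2n\tau_1$, with
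\[
\|\bar z\|\le C\epsilon^{3/4},\qquad
\int\|\bar z\|^p\le C\tau_1\epsilon^p+C\sum_{i=1}^n\tau_i\Big(\frac\epsilon{\tau_1\cdots\tau_i}\Big)^p\le C\epsilon^{p+\zeta}.
\]
The control $\bar u$ is admissible, and we apply it to the nonlinear system. Since $f$ differs from its linearization by $O(\|z\|^2)$, Gr\"onwall's lemma gives $\|x-\bar x\|\le C\epsilon^{3/2}$ as long as $\|x-\bar x\|\le\epsilon$, hence on all of $[0,2n\tau_1]$. This arc costs at most $C\epsilon^{p+\zeta}$ and ends within distance $\epsilon/2$ of the origin. We repeat the construction from its endpoint. Durations and costs are bounded by geometric series, so $V_\infty(x_0)\le C\epsilon^{p+\zeta}$.

Along an optimal trajectory of finite cost, $v(t)=\int_t^\infty\cL$ equals $V_\infty(x(t))$. The bound just proved and the lower bound on $\cL$ give
\[
\dot v\le-c\min\{v^{p/(p+\zeta)},1\}\quad\text{almost everywhere.}
\]
So $v$, and hence $x$, vanishes after a time at most $C(v(0)+v(0)^{\zeta/(p+\zeta)})$.
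\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $q=2$.

\emph{One cost for all linear systems.} For $F(x)=\|x\|^{1/2}$ and any controllable pair of index $\nu\ge2$, formula~\eqref{eq:sigman} gives the sharp exponent $3/(5\cdot2^{\nu-1}-3)$. It equals $3/7$, $3/17$ and $3/37$ for $\nu=2,3,4$. The cost $\|x\|^{3/2}$ has the same level sets, yet its settling time does not tend to zero at the origin for any of these pairs.

\emph{A fixed-time cost.} For the chain of length $n\ge2$, take
\[
F(x)=x_1^4+|x_2|^{1/2}+x_3^2+\dots+x_n^2 .
\]
Item 4 of Proposition~\ref{prop:explicit} gives $\sigma>0$. By Theorem~\ref{thm:fixed}, the settling time is bounded on $\R^n$.

\emph{A threshold which is not one of the other exponents.} For $n=3$, take $F(x)=|x_1|^a+x_2^2+|x_3|^{1/2}$ with $a\ge1/5$. Then $\frac17(6\phi_2+\phi_3)\le\frac57(1-s_1)$. If $s_1\le3/10$, the choice $s_2=s_3=\frac37(1-s_1)$ is ordered and gives $\phi_2=\phi_3=\frac57(1-s_1)\le\phi_1$. Comparison with $\phi_0=s_1+a$ yields $\sigma=(5-7a)/12$. The settling time thus tends to zero at the origin exactly when $a<5/7$. For $a>5/7$ it is unbounded on every neighborhood of the origin.

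\section{Conclusion}\label{sec:concl}

For the integrator chain with $1<q<\infty$, a linear program identifies the exponents for which every continuous, positive definite, homogeneous state cost gives a settling time vanishing at the origin, and it provides the sharp rate. Exponents below one make fixed-time convergence possible with a homogeneous state cost, and they remove the need to adapt the cost to a controllable linear system. Three questions are left open: whether individual optimal trajectories reach the origin in finite time when $\sigma\le0$, what the sharp exponent is for nonlinear dynamics, and for which nonconvex costs the optimal controls come from a continuous feedback.

\end{document}
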